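# Posterior Computation Is Hard in Correctly Specified Zero-Inflated Poisson Bayesian Networks with Weak Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior distributions over graphs are a standard way to express uncertainty about causal networks. We study the cost of computing them for the identifiable zero-inflated Poisson Bayesian network of Choi, Chapkin and Ni, under their prior, when the data come from the model itself. We consider $p$ nodes, $n=p^\kappa$ observations for a large constant $\kappa$, and weak effects, meaning coefficients not much larger than $n^{-1/2}$ around a fixed baseline. Unless NP = RP, no polynomial-time algorithm approximates the posterior edge probabilities within 0.49, or samples the posterior within total variation 0.99, on all such networks. This holds even if the true graph has maximum degree three and is given to the algorithm. The obstruction is a line of edge coefficients along which the data reveal an edge but not its direction. If all edges keep a relative margin $\varepsilon$ from this line, the problem is hard for $\kappa\varepsilon^2\le1/200$ and solvable in polynomial time for $\kappa\varepsilon^2\ge256$. We also construct a network whose posterior concentrates on the true graph, but on which parallel tempering of the likelihood with local moves needs exponential work from a worst-case start, for every choice of temperatures.

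## 1 Introduction

This paper asks whether the posterior distribution of a causal graph can be computed when the model is correct. Choi *et al.* (2020) introduced the zero-inflated Poisson Bayesian network (ZIPBN), showed that it distinguishes Markov equivalent directed acyclic graphs (DAGs), and sampled its posterior by parallel tempering (Geyer, 1991). They preferred Markov chain Monte Carlo (MCMC) to greedy search for two reasons: it reports uncertainty when several graphs fit the data, and more iterations cost less than more observations. Later work extended the model and its learning algorithms (Choi & Ni, 2023; Taskin *et al.*, 2026); see Ni (2026) for a review. The argument for MCMC depends on how many iterations are needed.

Existing hardness results do not answer this question. Finding the best network is NP-hard (Chickering, 1996) and summing over networks is #P-hard (Harviainen & Koivisto, 2023), but there an adversary chooses the data or the scores. The large-sample result of Chickering *et al.* (2004) uses distributions with hidden variables. Exact posterior algorithms take time $2^{O(p)}$ given the local scores (Koivisto & Sood, 2004; Tian & He, 2009).

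For correctly specified sparse models, the main results point the other way. Yang *et al.* (2016) proved polynomial mixing for variable selection, and Zhou & Chang (2023) did so for equivalence classes of Gaussian DAGs. Their conditions make the posterior concentrate on one model, so little structural uncertainty remains.

We show that computing this uncertainty can be intractable. For ZIPBNs with weak effects and a large polynomial sample size, we prove three results.

1. Even a very rough approximation of the posterior is NP-hard, on typical samples from a known network of degree three. Under the randomized exponential time hypothesis, sampling takes time $2^{p/\mathrm{polylog}\,p}$ (Theorem 1).
2. If the edges keep a small margin $\varepsilon$ from a certain line, the problem becomes tractable at sample size $p^{\Theta(1/\varepsilon^2)}$. No lower bound on edge strength is needed (Theorems 1 and 2).
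3. From a worst-case start, likelihood tempering with local moves can need exponential work at all temperatures, even when the posterior concentrates on the true graph (Theorem 3). This needs no complexity assumption.

To our knowledge, Theorem 1 is the first hardness result for a DAG posterior whose data are drawn from a sparse, fully observed member of the model being fitted.

Two ideas come from earlier work. Amplifying an optimization problem until sampling solves it is due to Jerrum *et al.* (1986). Bottlenecks that defeat tempering were studied by Bhatnagar & Randall (2004) and Woodard *et al.* (2009). Our contribution is to make both arise from the acyclicity constraint in a correctly specified posterior.

## 2 Zero-inflated Poisson Bayesian networks with weak effects

### 2.1 Sampling model

Let $G$ be a DAG on $\{1,\dots,p\}$ with $|G|$ edges. In a ZIPBN, given its parents, $X_j$ is set to zero with probability $\eta_j$ and is otherwise Poisson with rate $\lambda_j$, where

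$$\operatorname{logit}\eta_j=\delta_j+\sum_{k\in pa(j)}\alpha_{jk}X_k,\qquad \log\lambda_j=\gamma_j+\sum_{k\in pa(j)}\beta_{jk}X_k .$$

Let $f_0$ be the baseline distribution with $\eta=1/2$ and $\lambda=1$. Put $\zeta=1/(1+e^{-1})$ and

$$u(y)=\frac{y-1/2}{\sigma_u},\qquad v(y)=\frac{y-2+3\zeta I(y=0)}{\sigma_v},$$

where $\sigma_u,\sigma_v$ give unit variances under $f_0$. The functions $u,v$ are centered and orthogonal under $f_0$.

A small absolute constant $\nu\le1/50$ is fixed in Supplement A. We set $\kappa_0=2/\nu$ and assume $n\ge p^{\kappa_0}$ throughout.

**Definition.** A ZIPBN is *weak* for sample size $n$ if

$$(\operatorname{logit}\eta_j,\log\lambda_j)=\frac1{\sqrt n}\sum_{k\in pa(j)}u(X_k)\left\{h^S_{jk}\frac{(-1,1)}{\sigma_u}+h^D_{jk}\frac{(2,1)}{\sigma_v}\right\}\tag{1}$$

with $|h^S_{jk}|,|h^D_{jk}|\le n^\nu$. It has *margin* $\varepsilon$ if $|h^D_{jk}|\ge\varepsilon|h^S_{jk}|$ on every edge.

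Write $h_{jk}=(h^S_{jk},h^D_{jk})$, with $h_{jk}=0$ if $k\notin pa(j)$. Since $h^D_{jk}$ is proportional to $\alpha_{jk}+\beta_{jk}$, the margin measures relative distance from the line $\alpha+\beta=0$.

The data are $n$ independent observations from a weak ZIPBN with graph $G^*$. Limits are taken as $p\to\infty$, uniformly in $n$ and in the network.

### 2.2 Prior model

We use the prior of Choi *et al.* (2020), with any fixed positive hyperparameters. It ranges over all DAGs and all real coefficients. The graph prior is

$$\Pi(G)\propto B\big(|G|+a_\rho,\ p(p-1)-|G|+b_\rho\big).$$

Given $G$ and precisions $\tau_1,\dots,\tau_4$, the free entries of $\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\delta,\boldsymbol\gamma$ are independent centered normals with these respective precisions. The precisions are independent $\mathrm{gamma}(a_\tau,b_\tau)$ variables. Positive constants $c,C$ may depend on the hyperparameters.

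### 2.3 Posterior distribution

For an inverse temperature $\omega\in[0,1]$, let $\pi_\omega$ be proportional to the prior times the likelihood raised to the power $\omega$. The posterior is $\pi_1$. For a candidate edge $k\to j$, define

$$\hat S_{jk}=\frac1{\sqrt n}\sum_{i=1}^nu(X_{ij})u(X_{ik}),\qquad \hat D_{jk}=\frac1{\sqrt n}\sum_{i=1}^nv(X_{ij})u(X_{ik}).$$

Their Gaussian counterparts are

$$S_{jk}=S_{kj}=h^S_{jk}+h^S_{kj}+\xi_{\{j,k\}},\qquad D_{jk}=h^D_{jk}+\xi_{jk},$$

where all the $\xi$'s are independent standard normals. Define the weights

$$w_\omega(G)=W_{|G|}\,(\omega n)^{-|G|}\exp\Big\{\frac\omega2\sum_{k\to j\in G}(S_{jk}^2+D_{jk}^2)\Big\},\tag{2}$$

$$W_r=B\big(r+a_\rho,\,p(p-1)-r+b_\rho\big)\,\Gamma(a_\tau+r/2)^2\Big(\frac{3}{\sigma_u^3\sigma_vb_\tau}\Big)^r .$$

For $r<p(p-1)/2$, the ratio $W_{r+1}/W_r$ is of order $(r+1)^2/p^2$. Hence

$$cp^{-2}\le W_{r+1}/W_r\le Cp^2.\tag{3}$$

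**Proposition 1.** *The data from a weak ZIPBN and the $\xi$'s can be coupled so that, with probability $1-o(1)$, every $|\xi|\le3\sqrt{\log p}$ and the following hold uniformly in the DAG $G$ and in $\omega$.*

*(a) If $\omega\ge n^{-0.1}$, then $\pi_\omega(G)=(1+o(1))\,w_\omega(G)/\sum_{\text{DAGs }G'}w_\omega(G')$. Replacing $S,D$ by $\hat S,\hat D$ changes the weight (2) of any directed graph by a factor $1+o(1)$.*

*(b) If $\omega\le n^{-0.1}$, then $\pi_\omega(G)\le C^p\,\Pi(G)/\Pi(\emptyset)$.*

Thus the two coefficients of an edge control two kinds of evidence. A large $h^S$ supports both directions equally, and a large $h^D$ supports only the true direction.

## 3 Complexity of posterior inference

### 3.1 Hardness

**Theorem 1.** *Fix an integer $\kappa\ge\kappa_0$ and a rational $\varepsilon\ge0$ with $\kappa\varepsilon^2\le1/200$. Consider weak ZIPBNs with maximum degree three, margin $\varepsilon$ and $n=p^\kappa$. Suppose an algorithm receives the data, the true graph and the true parameters. Unless NP = RP, no randomized polynomial-time algorithm does either of the following on every such network.*

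*(a) With probability at least $2/3$, return all posterior edge inclusion probabilities to within $0.49$.*

*(b) With probability at least $2/3$ over the data, sample from a distribution within total variation $0.99$ of the posterior on graphs.*

*For $\varepsilon=0$, under the randomized exponential time hypothesis, there is a constant $C$ such that (b) cannot be done in time $2^{p/(\log p)^C}$.*

The proof uses the ladder in Figure 1. The data fix the directions of its two rails. They show that the $m$ rungs exist but leave their directions uncertain. If any rung is reversed, the ladder is *open*: it contains a directed path from $b_1$ to $a_m$. There are $2^m-1$ open orientations and one closed orientation, so the posterior favors open ladders. We connect ladders so that two neighbors cannot both be open without creating a cycle. The posterior then selects a maximum independent set.

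```
a1 → a2 → ··· → am
↓    ↓          ↓
b1 → b2 → ··· → bm
```

Figure 1: A ladder, with its rungs in their true directions.

On these instances the posterior finds the true skeleton and orients every rail correctly. The whole difficulty lies in weighing the directions that the data leave uncertain.

### 3.2 Tractability

**Theorem 2.** *Let $\kappa\ge\kappa_0$, $\kappa\varepsilon^2\ge256$ and $n\ge p^\kappa$. There is an algorithm that uses only the data and the hyperparameters, takes $O(np^2+p^4)$ arithmetic operations, and has the following property. For every weak ZIPBN with margin $\varepsilon$, with probability $1-o(1)$ over the data, its output distribution is within total variation $o(1)$ of the posterior on graphs.*

The algorithm samples from (2) while ignoring acyclicity. The margin ensures that an edge strong enough to appear is also strong enough to be oriented correctly. Degrees are unrestricted and edges may lie at the detection threshold, so the posterior need not concentrate.

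The proofs of Theorems 1 and 2 use the graph prior only through polynomial bounds like (3). With a larger $\kappa_0$, they apply to any efficiently computable prior that depends only on $|G|$ and changes by at most a fixed polynomial factor per edge. The uniform prior on DAGs is one example.

### 3.3 Parallel tempering

Choose $1=\omega_1\ge\dots\ge\omega_M\ge0$, possibly after seeing the data. A *local tempering sampler* runs $M$ chains by Markov steps that preserve $\pi_{\omega_1}\times\dots\times\pi_{\omega_M}$. Each step either permutes the states of the chains or changes each graph on at most $p/10$ pairs of nodes. Continuous parameters may be updated in any way, and reversibility is not required. This covers birth, death and reversal moves with arbitrary proposals.

We temper only the likelihood. Choi *et al.* (2020) state their heated targets as powers of the whole posterior, but those powers are improper at all temperatures $1/\omega\ge1+2a_\tau/(p-2)$ (Supplement E).

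**Theorem 3.** *For even $p$ and $n\ge p^{\kappa_0}$, there is a weak ZIPBN of maximum degree three for which the following hold with probability $1-o(1)$ over the data.*

*(a) $\pi_1(G^*)=1-o(1)$.*

*(b) For every $M$, every choice of temperatures and every local tempering sampler, there is an initial distribution from which the probability that any chain visits $G^*$ within $N$ steps is at most $2MNe^{-p/2000}$.*

The network is one ladder with an additional edge $a_m\to b_1$, which forces every rung into its true direction. A chain can profit from this edge only after orienting all the rungs correctly, and no temperature guides it there.

## Broader Impact

Correct specification, identifiability, sparsity and $n\gg p$ do not together guarantee that posterior edge probabilities can be computed. Guarantees for DAG samplers need a further condition, and Theorem 2 gives one.

Our results have limits. The hard networks are chosen adversarially rather than drawn from the prior, their coefficients tend to zero, and $\kappa_0$ is large. Theorem 2 covers only the class (1). We do not claim that MCMC fails on any particular dataset.

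# Supplementary Material

## A. Proof of Proposition 1

Write $\tilde O(a)$ for $O(n^{C_0\nu}a)$, where $C_0$ is an absolute constant independent of $\nu$. This absorbs fixed powers of $p$, $\log n$ and $\max|h_{jk}|$. The notation is used finitely many times, and we fix $\nu$ so small that every hidden factor is $O(n^{0.01})$. Let $P_0=f_0^{\otimes p}$, with expectation $E_0$.

**Step 1: Coordinates.** For $s\in\mathbb R^2$, let $f(\cdot;s)$ be the zero-inflated Poisson distribution with

$$(\operatorname{logit}\eta,\log\lambda)=s_1(-1,1)/\sigma_u+s_2(2,1)/\sigma_v,$$

and put $\ell(y;s)=\log\{f(y;s)/f_0(y)\}$. At the baseline, the scores for $\operatorname{logit}\eta$ and $\log\lambda$ are $\zeta I(y=0)-1/2$ and $y-1+\zeta I(y=0)$. Therefore

$$\nabla\ell(y;0)=\phi(y):=(u(y),v(y)),\qquad E_0\nabla^2\ell(X_j;0)=-I.$$

The second and third derivatives of $\ell$ are bounded on bounded sets of $s$, uniformly in $y$.

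Let $U_j=(1,(u(x_k))_{k\ne j})\in\mathbb R^p$. The conditional distribution of node $j$ in any ZIPBN is $f(\cdot;\vartheta_jU_j)$, where $\vartheta_j$ is a $2\times p$ matrix with zero columns for nonparents. The linear map from $\vartheta=(\vartheta_j)_j$ to the original parameters is block triangular. Its Jacobian is a factor independent of $G$ times $\{3/(\sigma_u^3\sigma_v)\}^{|G|}$. The log likelihood relative to $P_0$ is

$$L(\vartheta)=\sum_jL_j(\vartheta_j),\qquad L_j(\vartheta_j)=\sum_{i=1}^n\ell(X_{ij};\vartheta_jU_{ij}).$$

Norms of parameter matrices are Frobenius norms.

**Step 2: Gaussian approximation.** Let $\mathcal Q=\{x:\max_jx_j\le\log n\}$. The first node in a topological order to exceed $\log n$ has rate at most 2. So the probability of $\mathcal Q^c$ is smaller than every power of $1/n$, under both the true law and $P_0$. We may therefore assume that the observations follow the true law conditioned on $\mathcal Q$. By Taylor expansion, its density on $\mathcal Q$ relative to $P_0$ is

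$$1+n^{-1/2}\sum_{j\ne k}h_{jk}\cdot\phi(x_j)\,u(x_k)+\tilde O(n^{-1}).\tag{4}$$

Collect the functions $u(x_j)$, $v(x_j)$, $u(x_j)u(x_k)$ for $j<k$, and $v(x_j)u(x_k)$ for $j\ne k$ in a vector $V(x)$. They are centered and orthonormal under $P_0$. Put $Z=n^{-1/2}\sum_iV(X_i)$. By (4), $Z$ has covariance $I+\tilde O(n^{-1/2})$. Up to $\tilde O(n^{-1/2})$, its one-node coordinates have mean zero, and its coordinates $\hat S,\hat D$ have the means of $S,D$.

We use Yurinskii's coupling (Pollard, 2002, Chapter 10). A sum of independent centered vectors $Y_i\in\mathbb R^d$ can be coupled to within $3t$ of a centered Gaussian vector with the same covariance, except with probability at most $CA(1+|\log A|/d)$, where $A=dt^{-3}\sum_iE|Y_i|^3$.

With $t=n^{-0.1}$ we have $A=\tilde O(n^{-0.2})$. Standardizing the covariance adds an error $\tilde O(n^{-1/2})$. Thus, with probability $1-o(1)$, we have $|Z|=\tilde O(1)$, and $(\hat S,\hat D)$ is within $O(n^{-0.1})$ of $(S,D)$. The exponent in (2) changes by $\tilde O(n^{-0.1})$, which proves the second claim of (a). A union bound over fewer than $2p^2$ normals gives $\max|\xi|\le3\sqrt{\log p}$ with probability $1-o(1)$.

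**Step 3: Likelihood bounds.** The gradient of $L_j$ at zero is $\sqrt nZ_j$. The first column of $Z_j$ is $n^{-1/2}\sum_i\phi(X_{ij})$, and the others are $(\hat S_{jk},\hat D_{jk})$. By (4) and Hoeffding's inequality, with probability $1-o(1)$ every Hessian at zero is $-nI+\tilde O(\sqrt n)$. Hence, for $\|\vartheta_j\|\le n^{-0.1}$,

$$L_j(\vartheta_j)=\sqrt n\langle Z_j,\vartheta_j\rangle-\frac n2\|\vartheta_j\|^2+\tilde O\big(\sqrt n\|\vartheta_j\|^2+n\|\vartheta_j\|^3\big).\tag{5}$$

We claim that, with probability $1-o(1)$, for all $j$ and all $\vartheta_j$,

$$L_j(\vartheta_j)\le\tilde O(1)-cn\min(\|\vartheta_j\|^2,1).\tag{6}$$

For $\|\vartheta_j\|\le n^{-0.1}$ this follows from (5). For larger values, use $\bar\ell=2\log\{(1+e^\ell)/2\}\ge\ell$. This function lies between $-2\log2$ and $-2\log f_0(y)$, so it is $\tilde O(1)$ on $\mathcal Q$. Pinsker's inequality gives

$$E_0\bar\ell(X_j;s)\le-\mathrm{TV}\big(f_0,f(\cdot;s)\big)^2\le-c\min(|s|^2,1).$$

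The last step holds because $\lambda=2f(2)/f(1)$ and $1-\eta=f(1)e^\lambda/\lambda$, so $s$ is a smooth function of $(f(1),f(2))$ near the baseline.

Under $P_0$, the vector $U_j$ is independent of $X_j$, with $E_0|\vartheta_jU_j|^2=\|\vartheta_j\|^2$ and $E_0|\vartheta_jU_j|^4\le C\|\vartheta_j\|^4$. The Paley–Zygmund inequality yields

$$E_0\bar\ell(X_j;\vartheta_jU_j)\le-c\min(\|\vartheta_j\|^2,1).\tag{7}$$

To pass to sample averages, divide the ranges of $\eta$ and $\lambda$ into $e^{\tilde O(1)}$ intervals so that, on each rectangle, $f(y)$ varies by at most $f_0(y)/n$ for all $y\le\log n$. This is possible because $f(y)$ is Lipschitz in $(\eta,\lambda)$ and its Poisson term is negligible for $\lambda>n$. On each rectangle, $\bar\ell$ varies by at most $2/n$.

The set $\mathcal Q$ has $e^{\tilde O(1)}$ points. The rectangles that $\vartheta_j$ assigns to these points are determined by its position relative to $e^{\tilde O(1)}$ hyperplanes in $\mathbb R^{2p}$. There are therefore $e^{\tilde O(1)}$ possible assignments. By Hoeffding's inequality, a union bound and (4), the sample average of $\bar\ell$ exceeds the left side of (7) by at most $\tilde O(n^{-1/2})$, uniformly in $j$ and $\vartheta_j$. This error is negligible when $\|\vartheta_j\|\ge n^{-0.1}$, which proves (6).

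**Step 4: Proof of (a).** Let $\mathcal Z_\omega(G)$ be the prior expectation of $e^{\omega L}$ given $G$, so that $\pi_\omega(G)\propto\Pi(G)\mathcal Z_\omega(G)$. After its precision is integrated out, a parameter block $x\in\mathbb R^d$ has density

$$\frac{\Gamma(a_\tau+d/2)}{\Gamma(a_\tau)(2\pi b_\tau)^{d/2}}\Big(1+\frac{|x|^2}{2b_\tau}\Big)^{-a_\tau-d/2}.\tag{8}$$

The four blocks have dimensions $|G|,|G|,p,p$. Let $q_G$ be the prior density of $\vartheta$ at zero.

On the ball $\|\vartheta\|\le n^{-0.4}$, the prior density is $(1+o(1))q_G$, and the errors in (5) sum to $o(1)$. The quadratic part of $\omega L$ defines a Gaussian with mean $\tilde O(n^{-1/2})$ and total variance $\tilde O(n^{-0.9})$, so the ball carries $1-o(1)$ of its mass. The ball therefore contributes

$$(1+o(1))\,q_G\Big(\frac{2\pi}{\omega n}\Big)^{p+|G|}\exp\{\omega\|Z_G\|^2/2\},$$

where $Z_G$ consists of the intercept columns and the columns for the edges of $G$. This contribution is at least $e^{-\tilde O(1)}$. By (6), the complement of the ball contributes at most $e^{-cn^{0.1}}$, which is negligible. The intercept terms do not depend on $G$. Substituting (8) and the Jacobian gives (2).

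**Step 5: Proof of (b).** Put $n'=1+\omega n$ and $\chi(\tau)=\min(1,\sqrt{\tau/n'})$. The first column of $\vartheta_j$ is a fixed invertible linear image of

$$t_j=\Big(\delta_j+\tfrac12\sum_k\alpha_{jk},\ \gamma_j+\tfrac12\sum_k\beta_{jk}\Big).$$

Since $\omega\tilde O(1)=o(1)$, inequality (6) gives $e^{\omega L_j}\le C(e^{-cn'|t_j|^2}+e^{-cn'})$. Given the precisions and the edge coefficients, the expectation of this bound over $(\delta_j,\gamma_j)$ is at most $C\chi(\tau_3\vee1)\chi(\tau_4\vee1)$. Thus

$$\mathcal Z_\omega(G)\le C^p\{E\chi(\tau_3\vee1)^p\}^2 .$$

For the empty graph, the bound on second derivatives gives $\omega L_j\ge-C$ when $|\delta_j|,|\gamma_j|\le1/\sqrt{n'}$. This event has conditional probability at least $c\chi(\tau_3)\chi(\tau_4)$. Hence $\mathcal Z_\omega(\emptyset)\ge c^p\{E\chi(\tau_3)^p\}^2$.

Because $\chi$ is increasing, $E\chi(\tau_3\vee1)^p\le\{1+1/P(\tau_3\ge1)\}E\chi(\tau_3)^p$. So $\mathcal Z_\omega(G)\le C^p\mathcal Z_\omega(\emptyset)$, which proves (b). ∎

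## B. Proof of Theorem 1

In Supplements B–D we work on the event of Proposition 1.

Call a directed edge $k\to j$ *idle* if $S_{jk}$ and $D_{jk}$ both have mean zero. For $\omega\ge n^{-0.1}$, adding an idle edge multiplies $w_\omega$ by at most $Cp^{11}n^{-0.9}\le n^{-0.8}$. Therefore

$$\sum_{A\text{ a set of idle edges}}w_\omega(G\cup A)\le(1+o(1))\,w_\omega(G)\tag{9}$$

for every DAG $G$ without idle edges, where the sum is restricted to acyclic unions.

Put $R=p\log n$. Our networks have two kinds of edges:

- An *arrow* has $h^S=0$ and $h^D\ge R$. Its reverse is idle.
- A *rung* has $h^S\ge4\sqrt{\log n}$ and $|h^D|\le\sqrt{\log p}$.

For a rung $e$ with true direction $k\to j$, put $r_e=\exp\{(D_{kj}^2-D_{jk}^2)/2\}$.

**Lemma 1.** *Suppose $G^*$ has maximum degree three and consists of arrows and rungs. Up to total variation $o(1)$, the posterior is supported on the DAGs obtained from $G^*$ by reversing rungs, with probabilities proportional to $\prod_{e\text{ reversed}}r_e$.*

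*Proof.* By (9), we may discard graphs with idle edges.

Suppose a graph contains some rung in neither direction. Insert the first such rung in a direction that preserves acyclicity. Since its $|S|$ is at least $3\sqrt{\log n}$, the weight increases by a factor at least $cp^{-2}n^{-1}n^{4.5}\ge n$. The map is at most $p^2$-to-one, so these graphs have probability $o(1)$.

At most $2^{2p}$ graphs remain. If one of them lacks an arrow, its weight relative to $G^*$ is at most $e^{O(p\log p)}\cdot Cp^2ne^{-R^2/3}$, where the first factor bounds the effect of reversed rungs. These graphs also have total probability $o(1)$.

The other graphs share one skeleton, so (2) gives the stated weights. ∎

**The construction.** Let $H$ be an undirected graph with $K$ vertices and independence number $\operatorname{ind}(H)$. For each vertex $z$, take a ladder with $m$ rungs. Extend its upper rail after $a_m$ by $\deg(z)$ *exit* nodes, and its lower rail before $b_1$ by $\deg(z)$ *entry* nodes. For each ordered pair $(z,z')$ of adjacent vertices, add a *link* from an exit node of $z$ to an entry node of $z'$, using each such node once.

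The resulting graph $G^*$ has maximum degree three. It is acyclic because every rung and every link leads from an upper rail to a lower rail.

Give rail edges and links $h=(0,R)$, and give rungs $h=4\sqrt{\log n}\,(1,\varepsilon)$. For large $K$, the network is weak and has margin $\varepsilon$. The rung coordinate $h_0=4\varepsilon\sqrt{\log n}$ satisfies $h_0^2\le0.08\log p$, so Lemma 1 applies. A sample of size $p^\kappa$ can be simulated in polynomial time with negligible total variation error.

**The posterior on independent sets.** Orient the rungs arbitrarily, and let $\mathcal I$ be the set of vertices whose ladders are open. No cycle lies within one ladder, since rails increase the position and rungs preserve it. A path through a ladder from its entry nodes to its exit nodes exists exactly when the ladder is open. Any cycle must therefore pass through open ladders at adjacent vertices. Conversely, two such ladders form a cycle with their two links.

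So the orientation is acyclic exactly when $\mathcal I$ is independent in $H$. By Lemma 1, up to total variation $o(1)$, the law of $\mathcal I$ on independent sets is

$$P(\mathcal I)\propto\exp\Big\{\sum_{z\in\mathcal I}g_z\Big\},\qquad g_z=\log\Big\{\prod_{e\text{ a rung of }z}(1+r_e)-1\Big\}.$$

The $r_e$ are independent copies of $r=\exp[\{\xi'^2-(h_0+\xi)^2\}/2]$. We have

$$P(r\ge1000)\ge P(|\xi'|\ge4)\,P(|h_0+\xi|\le1)\ge ce^{-h_0^2}.\tag{10}$$

Both choices of $m$ below satisfy $m\to\infty$ and $h_0^2\le0.1\log m$. Hence $\bar g:=mE\log(1+r)\ge cm^{0.9}$.

The variance of $\log(1+r)$ is bounded, since $0\le\log(1+r)\le\log2+\xi'^2/2$. For any fixed rung $e_1$ of $z$,

$$0\le\sum_{e\text{ a rung of }z}\log(1+r_e)-g_z\le\log(1+1/r_{e_1}),$$

and the right side has mean $O(1+h_0^2)$. Thus $E|g_z-\bar g|\le C\sqrt m$. By Markov's inequality, $\sum_z|g_z-\bar g|\le Km^{0.6}$ with probability $1-o(1)$. On this event, comparison with one maximum independent set gives

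$$\pi_1\big(|\mathcal I|\le\operatorname{ind}(H)-t\big)\le2^K\exp(Km^{0.6}-ctm^{0.9})+o(1).\tag{11}$$

**Proof of (b).** Take $m=K^{10}$. Then $p\le2K(m+K)\le m^{1.2}$ for large $K$, so $h_0^2\le0.1\log m$. By (11) with $t=1$, the set $\mathcal I$ is a maximum independent set with posterior probability $1-o(1)$.

A sampler as in (b) would therefore produce a maximum independent set with probability bounded away from zero. Independence can be checked, so repetition gives NP = RP.

**Proof of (a).** Given a graph $H_0$ and an integer $k\ge1$, take two disjoint copies of $H_0$. Add $2k-1$ mutually nonadjacent vertices and join each of them to every vertex of both copies. Call the result $H$, and let $z_0$ be an added vertex. Again take $m=K^{10}$.

If $\operatorname{ind}(H_0)\ge k$, no maximum independent set of $H$ contains $z_0$. Every reversed rung of its ladder then has posterior probability $o(1)$.

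If $\operatorname{ind}(H_0)<k$, the added vertices form the unique maximum independent set. The ladder of $z_0$ is then open with posterior probability $1-o(1)$. By (10), with probability $1-o(1)$ it has a rung with $r_e\ge1000$. That rung is reversed with posterior probability at least $1000/1001-o(1)$.

Estimates within $0.49$ distinguish the two cases. This gives NP ⊆ BPP, which implies NP = RP.

**The exponential bound.** Dinur (2007), with the reductions of Papadimitriou & Yannakakis (1991), gives a constant $c_1>0$ and the following polynomial-time reduction. A 3-CNF formula with $N$ clauses is mapped to an integer $k$ and a bounded-degree graph $H$ with $K=N(\log N)^{O(1)}$ vertices. If the formula is satisfiable then $\operatorname{ind}(H)\ge k$, and otherwise $\operatorname{ind}(H)\le k-c_1K$.

Take $\varepsilon=0$ and $m=\lceil\log K\rceil$, so that $h_0=0$ and $p=O(K\log K)$. For a satisfiable formula, (11) with $t=c_1K$ shows that the sampler finds an independent set larger than $k-c_1K$ with probability bounded away from zero. For an unsatisfiable formula no such set exists.

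For large $C$, running time $2^{p/(\log p)^C}$ would thus decide satisfiability in randomized time $2^{o(N)}$. By the sparsification lemma (Impagliazzo *et al.*, 2001), this contradicts the hypothesis. ∎

## C. Proof of Theorem 2

Extend $w_1$ to all *oriented graphs*, which have at most one edge on each pair of nodes but may contain cycles. We show that subgraphs of $G^*$ carry $1-o(1)$ of the total weight.

Call $k\to j$ *negligible* if $S_{jk}^2+D_{jk}^2\le\log n$. Adding such an edge multiplies the weight by at most $Cp^2n^{-1/2}$. As in (9), graphs with negligible edges carry an $o(1)$ fraction of the weight. Every edge outside the true skeleton is negligible, since $\log n\ge100\log p$.

Suppose $k\to j$ is a true edge whose reverse is not negligible. Then $S_{jk}^2\ge\log n-9\log p$, so $|h^S_{jk}|\ge\frac12\sqrt{\log n}$. The margin gives

$$|D_{jk}|\ge\tfrac\varepsilon2\sqrt{\log n}-3\sqrt{\log p}\ge5\sqrt{\log p},\qquad\text{while}\quad|D_{kj}|\le3\sqrt{\log p}.$$

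Reversing this edge therefore multiplies the weight by at most $p^{-8}$. Summing over all sets of such reversals increases the total weight by a factor at most $(1+p^{-8})^{p^2}=1+o(1)$. This proves the claim.

Subgraphs of $G^*$ are acyclic. By Proposition 1(a), the normalized weights on oriented graphs, computed from $\hat S,\hat D$, are thus within total variation $o(1)$ of the posterior.

It remains to sample from these weights. Computing $\hat S,\hat D$ takes $O(np^2)$ operations. Give each pair of nodes the weight

$$y_{jk}=n^{-1}e^{\hat S_{jk}^2/2}\big(e^{\hat D_{jk}^2/2}+e^{\hat D_{kj}^2/2}\big).$$

List the pairs, and tabulate the elementary symmetric polynomials $e_r$ of the weights in every initial segment. This takes $O(p^4)$ operations. Draw the number of edges $r$ with probability proportional to $W_re_r(y)$, and draw the pairs by backtracking through the table. Orient each selected pair in proportion to the two terms of $y_{jk}$. If the result has a cycle, return the empty graph. ∎

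## D. Proof of Theorem 3

Take one ladder with $m=p/2$ rungs and add the edge $a_m\to b_1$, called the *lock*. Give rail edges $h=(0,2R)$, rungs $h=(2R,0)$, and the lock $h=(0,R)$. For large $p$, this network is weak and has maximum degree three.

The rails and the lock form a directed path through all the nodes, so reversing any rung creates a cycle. Lemma 1 gives (a).

Let $F(G)$ count the rungs that appear in $G$ in their true direction. Put

$$\mathcal T=\{F<0.8m\},\qquad\mathcal B=\{0.8m\le F<m\}.$$

We show that, with probability $1-o(1)$,

$$\pi_\omega(\mathcal B)\le e^{-p/2000}\,\pi_\omega(\mathcal T)\qquad\text{for all }\omega\in[0,1].\tag{12}$$

**The case $\omega\ge n^{-0.1}$.** Let $\mathcal L$ consist of the graphs formed from any subset of the rail edges and rungs, with each rung in either direction. All of them are acyclic.

Consider $G\in\mathcal B$ without idle edges. Either $G\in\mathcal L$, or $G$ contains the lock. In the second case some rail edge or rung is absent, since otherwise $F<m$ would imply a cycle. Replace the lock by one absent edge, using the reversed direction if it is a rung.

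The new graph lies in $\mathcal L\cap\mathcal B$ and has the same number of edges. Its weight is no smaller, because

$$(2R-3\sqrt{\log p})^2\ge(R+3\sqrt{\log p})^2+9\log p .$$

The map is at most $3m$-to-one. Together with (9), this gives

$$w_\omega(\mathcal B)\le(1+o(1))(3m+1)\,w_\omega(\mathcal L\cap\mathcal B).\tag{13}$$

Now normalize $w_\omega$ on $\mathcal L$ and condition on the skeleton. The rung directions are independent, and a present rung $e$ has its true direction with probability $1/(1+r_e^\omega)$.

The events $\{r_e\ge1\}$ are independent and have probability $1/2$. With probability $1-o(1)$, at least $0.45m$ of them occur. The conditional mean of $F$ is then at most $0.775m$, for every $\omega$ and every skeleton. By Hoeffding's inequality, $F\ge0.8m$ has conditional probability at most $e^{-m/800}$. Combining this with (13) and Proposition 1(a) proves (12).

**The case $\omega\le n^{-0.1}$.** Draw $\rho\sim\mathrm{beta}(a_\rho,b_\rho)$, and include each directed edge independently with probability $\rho$. The prior $\Pi$ is this random graph conditioned on acyclicity. Before conditioning, the empty graph has probability at least $p^{-C}$.

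If $\rho\le p^{-1/2}$, the event $F\ge0.8m$ has probability at most $2^mp^{-0.4m}$. If $\rho>p^{-1/2}$, a union bound over orders shows that acyclicity has probability at most $p!\,(1-p^{-1/2})^{p(p-1)/2}$. Hence

$$\Pi(\mathcal T^c)/\Pi(\emptyset)\le e^{-cp\log p}.$$

Proposition 1(b) gives $\pi_\omega(\mathcal T^c)\le e^{-p}$ for large $p$, which proves (12).

**Proof of (b).** Put $\theta=e^{-p/2000}$. We may assume $M\theta\le1$, since otherwise the bound is trivial. Let $\Lambda=\prod_i\pi_{\omega_i}$, and start from $\Lambda$ conditioned on $\mathcal T^M$. Kill the process when it leaves $\mathcal T^M$.

Each step preserves $\Lambda$. By induction, the law of the surviving process is at most $\Lambda/\Lambda(\mathcal T^M)$, both before and immediately after the next step.

A step either permutes the states or changes each value of $F$ by at most $p/10=0.2m$. The first exit therefore lands in $(\mathcal T\cup\mathcal B)^M\setminus\mathcal T^M$. By (12), its probability at any given step is at most

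$$(1+\theta)^M-1\le2M\theta .$$

Since $G^*\notin\mathcal T$, summing over $N$ steps completes the proof. ∎

## E. Tempering the Whole Posterior

Let $p>2$ and raise the joint posterior density to the power $\omega>0$. Restrict to the empty graph and $\boldsymbol\delta\in(-\infty,0]^p$, with $\boldsymbol\gamma,\tau_1,\tau_2,\tau_4,\rho$ in a compact box. The likelihood is bounded away from zero there. Integrating the powered prior over $\boldsymbol\delta$ leaves a constant multiple of

$$\tau_3^{\omega(a_\tau-1+p/2)-p/2}\,e^{-\omega b_\tau\tau_3}.$$

This is not integrable at zero when $1/\omega\ge1+2a_\tau/(p-2)$. ∎
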